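# The Optimal Cost of Level-set Approximation in Hausdorff Distance at Typical Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of approximating a level set $\{f=t\}$ to Hausdorff distance $\varepsilon$, with no non-degeneracy assumption. Here $f:\mathbb R^d\to\mathbb R^m$, $m<d$, is periodic and lies in a Hölder ball of order $\alpha\ge1$. An evaluation with error at most $\sigma M^{-\beta}$ costs $M$, and a method may fail on a set of levels $t$ of small fixed measure. Put $n=d-m+1$. For $\alpha\ge n$ the optimal cost is of order $\varepsilon^{-1/\beta-(n-1)/\alpha}$. When $m=1$, this is the rate obtained by Croci, Haji-Ali and Powell for the volume error. For $\alpha<n$ a second term, $\varepsilon^{-n(1/\beta+n/\alpha-1)}$, is unavoidable. A cell-wise adaptive algorithm attains the sum of the two terms if $m=1$ or $\alpha\ge(n+1)/2$. In the remaining case no finite cost suffices, even with exact evaluations. For independent random errors with a finite moment, the same results hold up to one logarithmic factor.

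## 1 Introduction

This paper determines the cost of approximating, in Hausdorff distance, the sets

$$\mathcal L_t=\mathcal L_t(f):=\{x\in\mathbb T^d: f(x)=t\}.$$

Here $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $f:\mathbb T^d\to\mathbb R^m$ has smoothness $\alpha\ge1$ and can be evaluated to accuracy $O(M^{-\beta})$ at cost $M$.

Croci, Haji-Ali and Powell [5] gave an adaptive grid algorithm for $m=1$. With bounded errors its cost is $O(\varepsilon^{-1/\beta-(d-1)/\alpha})$, where $\varepsilon$ is the volume on which the computed sign is wrong. They assume a margin condition, which they motivate by the good behaviour of almost every level set of a Lipschitz function. They close by asking which assumptions give optimal convergence in other error metrics, since the volume error says nothing about level sets of lower dimension.

The Hausdorff distance is a natural candidate. It is informative in every codimension, and it detects a missed component of a failure region, however small. No guarantee in this metric is possible at every level, as a small perturbation of a constant map shows. We therefore keep the viewpoint of typical levels and allow failure on a set of levels of small fixed measure, which may depend on $f$. Write

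$$n=d-m+1,\qquad \gamma_{\rm r}=\frac1\beta+\frac{n-1}{\alpha},\qquad \gamma_{\rm s}=n\Big(\frac1\beta+\frac n\alpha-1\Big).$$

For Hölder balls and bounded evaluation errors, Theorem 3.13 gives the exact order of the optimal cost:

| Smoothness | Optimal cost |
|---|---|
| $\alpha\ge n$ | $\varepsilon^{-\gamma_{\rm r}}$ |
| $\alpha<n$, and $m=1$ or $\alpha\ge(n+1)/2$ | $\varepsilon^{-\max\{\gamma_{\rm r},\gamma_{\rm s}\}}$ |
| $m\ge2$ and $\alpha<(n+1)/2$ | infinite |

The threshold $\alpha=n$ is that of Sard's theorem, and the exponent is discontinuous there whenever $\beta<n$. For the parameters $m=1$, $\alpha=2$, $\beta=1/2$ used in the experiments of [5], their exponent $5/2$ carries over to the Hausdorff distance in two dimensions. In three dimensions their exponent $3$ must be replaced by $15/2$.

The paper contributes:

- lower bounds for all randomised adaptive algorithms, which persist under the margin condition with a sufficiently large constant;
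- a refinement criterion that matches these bounds in every codimension whenever they are finite;
- for $m=1$ and $1<\alpha<d$, a proof that refining the whole level set to one depth, as in [5], loses a power of $\varepsilon$ in this metric;
- for $m=1$ and $\alpha<d$, a single function that prevents a given family of algorithms from attaining a given exponent below $\gamma_{\rm s}$, at almost every level in its range.

Apart from [5], the closest work is that of Bachoc, Cesari and Gerchinovitz [1]. They use exact evaluations and ask for a set between $\{f=t\}$ and $\{|f-t|\le\varepsilon\}$. Our candidate sets and bisection structure follow theirs, but a small residual does not imply a small distance. For $m=1$ and $\beta=1/2$, the exponent $\gamma_{\rm r}$ corresponds to known active learning rates [4, 8], and its lower bound is of a standard type. Hausdorff guarantees such as [3, 10] assume a regular value or a growth condition at the chosen level.

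The use of quantitative Sard theorems to control typical levels is due to Yomdin [12, 13]. Our hard maps are built on the constructions of Whitney [11] and Kaufman [7]. To our knowledge, the exponent $\gamma_{\rm s}$, the matching algorithm and the solvability threshold $(n+1)/2$ are new.

Section 2 gives the model and the algorithm. Section 3 proves the upper and lower bounds. Section 4 treats examples, and Section 5 concludes.

## 2 Problem Setup and Algorithm Overview

Fix integers $1\le m<d$, so that $n\ge2$. We identify maps on $\mathbb T^d$ with periodic maps on $\mathbb R^d$. We write $\mu$ for Lebesgue measure in any dimension, $B(x,r)$ for a closed ball, and $s_1\ge\dots\ge s_m$ for singular values. For a cube $Q$, the concentric cube with $\lambda$ times its side is $Q^{(\lambda)}$. The Hausdorff distance on $\mathbb T^d$ is $d_H$, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,X)=\infty$ for $X\neq\emptyset$.

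**Assumption 2.1.** Let $\alpha\ge1$ and $k=\lceil\alpha\rceil-1$. The map $f$ belongs to $\mathcal F=\{f:\|f\|_\alpha\le1\}$. Here $\|f\|_\alpha$ is the largest of the supremum norms of the partial derivatives of order at most $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$.

In particular, $f$ is $\sqrt d$-Lipschitz.

**Assumption 2.2.** Fix $\sigma>0$ and $\beta\in(0,\infty]$. At cost $M\ge1$, an oracle returns a value $\tilde f_M(x)$ according to one of the following models.

- **(B)** Bounded errors: $|\tilde f_M(x)-f(x)|\le\sigma M^{-\beta}$.
- **(I)** Independent errors: each call uses fresh randomness, and $\mathbb E[|\tilde f_M(x)-f(x)|^p]^{1/p}\le\sigma M^{-\beta}$ for a fixed $p\ge1$.
- **(G)** Gaussian errors: $\beta\ge1/2$ and $\tilde f_M(x)=f(x)+\sigma M^{-\beta}\xi$, with a fresh standard Gaussian vector $\xi$.

The case $\beta=\infty$ means exact evaluation at unit cost, and then $1/\beta=0$.

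Model (B) is the case $p=\infty$ of [5, Assumption 2.1]. We include (G) to show that the lower bounds do not depend on biased errors.

An *algorithm* is given $t$ and $\varepsilon$. It chooses pairs $(x,M)$ sequentially, possibly at random, and returns a compact set $\hat{\mathcal L}$. All its decisions are Borel measurable. Its *work* is the sum of the costs $M$. It is *non-adaptive* if it draws the whole list of pairs before making any evaluation.

**Definition 2.3.** An algorithm *solves $(f,t)$ with work $W$* if, for every oracle allowed by the model, its expected work is at most $W$ and

$$\mathbb P\big[d_H(\hat{\mathcal L},\mathcal L_t(f))\le\varepsilon\big]\ge 9/10. \tag{2.1}$$

Let $W(\varepsilon,\eta)$ be the infimum of those $W$ for which one algorithm solves $(f,t)$ with work $W$ for every $f\in\mathcal F$ and every $t$ outside a Borel set $E(f)\subset\mathbb R^m$ of measure at most $\eta$. Define $W^{\rm na}(\varepsilon,\eta)$ in the same way for non-adaptive algorithms.

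We take $\varepsilon\le1/2$. Constants in $\lesssim$ and $\asymp$ may depend on $d,m,\alpha,\beta,\sigma,\eta$, but not on $f,t,\varepsilon$.

**Remark 2.4.** The margin condition of [5, Assumption 2.4] holds automatically at typical levels. Apply the Hardy–Littlewood maximal inequality to the image of $\mu$ under $f$. Outside a set of levels of measure at most $\eta$, it gives

$$\mu\{x\in\mathbb T^d:|f(x)-t|\le a\}\le C_m\eta^{-1}a^m\qquad\text{for all }a>0 .$$

An algorithm that is required to work only under this condition therefore still needs work at least $W(\varepsilon,2\eta)$.

### 2.1 Local Approximation

Until Section 3.3 we work in model (B). Let $U_\ell$ be the tessellation of $[0,1]^d$ into closed cubes of side $h_\ell=2^{-\ell}$. We call $\ell$ the *depth* of these cells.

For $\square\in U_\ell$, evaluate $f$ on a fixed tensor grid of $N=(k+1)^d$ nodes in $\square$, at cost $M_\ell=h_\ell^{-\alpha/\beta}$ per node. Let $\hat f_\ell^\square$ be the interpolant of degree $k$ in each variable. Let $P^\square$ be the Taylor polynomial of $f$ of degree $k$ at the centre of $\square$.

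**Lemma 2.5.** There is a constant $c_0$, depending only on $d,m,\alpha,\sigma$, such that $\tau_\ell:=c_0h_\ell^\alpha$ satisfies

$$|\hat f_\ell^\square-f|\le\tau_\ell,\qquad |\hat f_\ell^\square-P^\square|\le\tau_\ell,\qquad \|D\hat f_\ell^\square-DP^\square\|\le\tau_\ell/h_\ell\qquad\text{on }\square^{(3)}.$$

*Proof.* Taylor's theorem gives $|f-P^\square|\lesssim h_\ell^\alpha$ on $\square^{(3)}$. Interpolation reproduces $P^\square$, so $\hat f_\ell^\square-P^\square$ interpolates data of size $O(h_\ell^\alpha)$. Rescale to the unit cube and use the equivalence of norms on the polynomial space. ∎

### 2.2 The Adaptive Algorithm

The algorithm has four parameters: a radius $r\le1$, a threshold $A\ge1$, an initial depth $\ell_0$ and a residual tolerance $\tau\le1$. Put $r_\ell=\min\{r,h_\ell\}$, and let $L\ge\ell_0$ be the least depth with $2\tau_L\le\tau$.

For $\square\in U_\ell$, define the candidate set and the decision variable

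$$Z_\ell^\square=\{x\in\square:|\hat f_\ell^\square(x)-t|\le\tau_\ell\},\qquad 
\hat\delta_\ell^\square=\frac1{\tau_\ell}\inf_{x\in Z_\ell^\square}\operatorname{dist}\Big(t,\ \mathbb R^m\setminus\hat f_\ell^\square\big(B(x,r_\ell)\big)\Big),$$

with $\inf\emptyset=\infty$. For $m=1$, the inequality $\hat\delta_\ell^\square\ge A$ says that the interpolant reaches both $t+A\tau_\ell$ and $t-A\tau_\ell$ near every candidate. The criterion of [5] keeps refining every cell in which the interpolant takes the value $t$. Ours stops as soon as the crossing is clear.

**Algorithm 1.** Start with all cells of $U_{\ell_0}$ active and $\hat{\mathcal L}=\emptyset$. For $\ell=\ell_0,\dots,L$, and each active $\square\in U_\ell$:

1. Compute $\hat f_\ell^\square$.
2. If $\ell<L$ and $\hat\delta_\ell^\square<A$, activate the $2^d$ children of $\square$.
3. Otherwise add $Z_\ell^\square$ to $\hat{\mathcal L}$.

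The cells that reach step 3 cover the torus. By Lemma 2.5,

$$\mathcal L_t\subset\hat{\mathcal L},\qquad |f-t|\le2\tau_\ell\ \text{ on }Z_\ell^\square. \tag{2.2}$$

## 3 Complexity Analysis

We bound the work in Section 3.1 and the error in Section 3.2. Section 3.3 proves the lower bounds, and Section 3.4 combines the results.

### 3.1 Work Analysis

We show that a cell is refined only when $t$ is near an almost critical value of its Taylor polynomial. The first step is a finite-dimensional form of Ekeland's principle [6].

**Lemma 3.1.** Let $g:\mathbb R^d\to\mathbb R^m$ be $C^1$. Suppose that $|g(x)-z|\le b$ and $z\notin g(B(x,r))$. Then some $x'\in B(x,r)$ satisfies $|g(x')-z|\le b$ and $s_m(Dg(x'))\le b/r$.

*Proof.* Let $x'$ minimise $|g(y)-z|+(b/r)|y-x|$ over $y\in B(x,r)$. The minimum is at most $b$, while the boundary values exceed $b$. Thus $x'$ is interior. As $g(x')\ne z$, the first summand is differentiable at $x'$, with gradient $Dg(x')^{\mathsf T}v$ for a unit vector $v$. By minimality, this gradient has norm at most $b/r$. ∎

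We use Yomdin's quantitative Sard theorem for polynomials.

**Theorem 3.2** (Yomdin [12]; see also [13, Chapters 7–9]). Let $P:\mathbb R^d\to\mathbb R^m$ be a polynomial map of degree at most $k$, and let $B$ be a ball of radius $R$. Let $\lambda_1\ge\dots\ge\lambda_m>0$ and $\lambda_0=1$. For every $\zeta>0$, the set

$$P\big(\{x\in B: s_i(DP(x))\le\lambda_i\text{ for }i=1,\dots,m\}\big)$$

can be covered by at most $C(d,m,k)\sum_{i=0}^m\lambda_0\cdots\lambda_i(R/\zeta)^i$ balls of radius $\zeta$.

**Lemma 3.3.** Fix $A$ and $\ell_0$, and let $r\asymp\varepsilon$. For each $f\in\mathcal F$ there is a Borel function $\mathcal W_f\ge0$ such that, for every oracle, the work of Algorithm 1 at level $t$ is at most $C+\mathcal W_f(t)$. Moreover,

$$\int_{\mathbb R^m}\mathcal W_f(t)\,dt\lesssim\begin{cases}\varepsilon^{-\gamma_{\rm r}}&\text{if }\tau\asymp\varepsilon,\\ \varepsilon^{-\gamma_{\rm r}}+\tau^{-\gamma_{\rm s}/n}&\text{if }\alpha<n\text{ and }\tau\le\varepsilon^n.\end{cases}$$

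*Proof.* Suppose that $\square\in U_\ell$ is refined. Then there are $x\in Z_\ell^\square$ and $z\notin\hat f_\ell^\square(B(x,r_\ell))$ with $|z-t|\le A\tau_\ell$. Apply Lemma 3.1 to $\hat f_\ell^\square$ with $b=(A+1)\tau_\ell$, and then Lemma 2.5. We obtain $x'\in\square^{(3)}$ with

$$|P^\square(x')-t|\le(2A+2)\tau_\ell,\qquad s_m(DP^\square(x'))\le(A+2)\tau_\ell/r_\ell .$$

Let $V^\square$ be the compact set of levels $t$ for which such an $x'$ exists. It does not depend on the oracle.

On the ball circumscribing $\square^{(3)}$ we have $\|DP^\square\|\le C_1$. Apply Theorem 3.2 with $\zeta=\tau_\ell$, with $\lambda_i=C_1$ for $1\le i<m$, and with $\lambda_m=\min\{C_1,(A+2)\tau_\ell/r_\ell\}$. Since $\tau_\ell\lesssim h_\ell$ and $r_\ell\le h_\ell$,

$$\mu(V^\square)\lesssim h_\ell^{m-1}\tau_\ell+\lambda_mh_\ell^m\lesssim h_\ell^m\min\{1,h_\ell^\alpha/r_\ell\}.$$

The initial grid has constant cost. We may therefore take

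$$\mathcal W_f=2^dN\sum_{\ell=\ell_0}^{L-1}M_{\ell+1}\sum_{\square\in U_\ell}\mathbb 1_{V^\square},$$

which satisfies

$$\int\mathcal W_f\,dt\lesssim\sum_{\ell=\ell_0}^{L-1}h_\ell^{1-n-\alpha/\beta}\min\{1,h_\ell^\alpha/r_\ell\}.$$

The terms with $h_\ell^\alpha\ge\varepsilon$ are bounded by a geometric series with sum $O(\varepsilon^{-\gamma_{\rm r}})$. If $\tau\asymp\varepsilon$, only $O(1)$ terms remain, and each obeys the same bound.

Now let $\alpha<n$ and $\tau\le\varepsilon^n$. Put $\theta=n-\alpha+\alpha/\beta>0$, so that $\gamma_{\rm s}=n\theta/\alpha$ and $\gamma_{\rm r}=1+(\theta-1)/\alpha$. The remaining terms fall into two ranges.

- For $h_\ell<\varepsilon$, the terms are $O(h_\ell^{-\theta})$. Their sum is $O(\tau^{-\theta/\alpha})=O(\tau^{-\gamma_{\rm s}/n})$.
- For $\varepsilon\le h_\ell<\varepsilon^{1/\alpha}$, the terms are $O(\varepsilon^{-1}h_\ell^{1-\theta})$. If $\theta<1$, their sum is $O(\varepsilon^{-\gamma_{\rm r}})$. If $\theta\ge1$, it is $O(\varepsilon^{-\theta}|\log\varepsilon|)$, which is $O(\tau^{-\theta/\alpha})$ because $n>\alpha$. ∎

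### 3.2 Error Analysis

By (2.2), it remains to show that every output point is near $\mathcal L_t$. We use the sharp form of Sard's theorem due to Bates [2] and Moreira [9]: if $f\in\mathcal F$, $0\le j<m$ and $\alpha\ge(d-j)/(m-j)$, then

$$\mu\big(f(\{\operatorname{rank}Df\le j\})\big)=0. \tag{3.1}$$

The hypothesis forces $\alpha>1$, so $\mathcal F$ is compact in $C^1$. This makes (3.1) uniform.

**Lemma 3.4.** Let $0\le j<m$, $\alpha\ge(d-j)/(m-j)$ and $\eta>0$. There is $\kappa\in(0,1]$ such that, for all $f\in\mathcal F$, the set

$$V_j(f,\kappa)=\{t:\ |f(x)-t|\le\kappa\text{ and }s_{j+1}(Df(x))\le\kappa\text{ for some }x\}$$

has measure at most $\eta$.

*Proof.* Otherwise there are $\kappa_i\to0$ and $f_i\in\mathcal F$ with $\mu(V_j(f_i,\kappa_i))>\eta$. Passing to a subsequence, we may assume $f_i\to f\in\mathcal F$ in $C^1$. For each $\kappa>0$ and all large $i$, we have $V_j(f_i,\kappa_i)\subset V_j(f,\kappa)$. Hence $\mu(V_j(f,\kappa))>\eta$. As $\kappa\downarrow0$, these compact sets decrease to the null set in (3.1), a contradiction. ∎

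We do not need $Df$ to have full rank near a typical level set. Rank $m-1$ is enough to reduce the problem to one equation in $n$ variables. The case $j=m-2$ of Lemma 3.4 provides this rank when $\alpha\ge(n+1)/2$.

By a *chart* we mean, after permuting the coordinates of $\mathbb R^d$ and $\mathbb R^m$, a bijection

$$\Phi(x)=(f_1(x),\dots,f_{m-1}(x),x_m,\dots,x_d)$$

from a set $O\subset\mathbb R^d$ onto a closed cube $K=K'\times K''\subset\mathbb R^{m-1}\times\mathbb R^n$ of side at most one. We write $\Psi=\Phi^{-1}$, $g=f_m\circ\Psi$ and $t=(t',t_m)$. Then $f(\Psi(u,y))=(u,g(u,y))$. For $m=1$ the variables $u$ and $t'$ are absent.

**Lemma 3.5.** Suppose that $m=1$ or $\alpha\ge(n+1)/2$, and let $\eta>0$. There are $\rho\in(0,1]$ and $\Lambda\ge\sqrt d$ such that each $f\in\mathcal F$ has a Borel set $E_1$ with $\mu(E_1)\le\eta$, and at most $\Lambda$ charts, with the following properties.

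1. In each chart, $\Psi$ and $g$ are $\Lambda$-Lipschitz.
2. If $t\notin E_1$, $x\in[0,1]^d$ and $|f(x)-t|\le\rho$, then some chart satisfies $B(x,\rho)\subset O$ and $B(\Phi(x),\rho)\subset K$. In particular, $t'\in K'$.

For $m=1$, we have $E_1=\emptyset$, and $\rho,\Lambda$ do not depend on $\eta$.

*Proof.* For $m=1$, take $\rho=1/4$ and the identity on the unit cubes centred at the points of $(\frac14\mathbb Z)^d\cap[0,1]^d$.

For $m\ge2$, take $E_1=V_{m-2}(f,\kappa)$ from Lemma 3.4. If $\rho\le\kappa$, every point $x$ in property 2 lies in

$$X=\{x\in[0,1]^d:s_{m-1}(Df(x))\ge\kappa\}.$$

At $x_0\in X$, the squares of the minors of $Df(x_0)$ of order $m-1$ sum to at least $\kappa^{2(m-1)}$. After permuting coordinates, we therefore have $|\det D\Phi(x_0)|\gtrsim1$. Hence $\|D\Phi(x_0)^{-1}\|\le b$, with $b$ independent of $f$ and $x_0$.

The derivatives of the members of $\mathcal F$ are equicontinuous. So there is a uniform $\rho_1>0$ with $\|D\Phi-D\Phi(x_0)\|\le1/(2b)$ on $B(x_0,\rho_1)$. By the contraction proof of the inverse function theorem, $\Phi$ is injective on this ball, its inverse is $2b$-Lipschitz, and its image contains $B(\Phi(x_0),\rho_1/(2b))$.

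Let $K$ be a cube of fixed side centred at $\Phi(x_0)$ inside the last ball, and let $O$ be its preimage in $B(x_0,\rho_1)$. As $\Phi$ is uniformly Lipschitz, both inclusions in property 2 hold for all $x\in B(x_0,\rho)$ once $\rho$ is small. Finally, let $x_0$ range over a maximal $\rho$-separated subset of $X$, and take $\Lambda$ large. ∎

Under the hypothesis of Lemma 3.5, we now fix

$$r=\frac{\rho\varepsilon}{3\Lambda},\qquad A=\Lambda+1,\qquad \ell_0=\min\{\ell:2\tau_\ell\le\rho\}. \tag{3.2}$$

The next lemma treats cells that stop early.

**Lemma 3.6.** With the choices (3.2), suppose that $t\notin E_1$, $\ell\ge\ell_0$ and $\hat\delta_\ell^\square\ge A$. Then $\operatorname{dist}(x,\mathcal L_t)\le\varepsilon$ for every $x\in Z_\ell^\square$.

*Proof.* By (2.2), Lemma 3.5 supplies a chart at $x$. Write $\Phi(x)=(u,y)$. The compact set $\hat f_\ell^\square(B(x,r_\ell))$ contains $B(t,A\tau_\ell)$. So there are $x_\pm\in B(x,r_\ell)$ with

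$$\hat f_\ell^\square(x_\pm)=(t',t_m\pm A\tau_\ell).$$

It follows that $2\Lambda\tau_\ell\le|f(x_+)-f(x_-)|\le2\sqrt d\,r$, and hence $\tau_\ell\le r$.

Write $\Phi(x_\pm)=(u_\pm,y_\pm)$. By Lemma 2.5,

$$|u_\pm-t'|\le\tau_\ell,\qquad \pm\big(g(u_\pm,y_\pm)-t_m\big)\ge\Lambda\tau_\ell .$$

Since $g$ is $\Lambda$-Lipschitz, $g(t',y_-)\le t_m\le g(t',y_+)$. Thus $g(t',y_*)=t_m$ at some $y_*$ on the segment $[y_-,y_+]$, and $|y_*-y|\le r$. The point $\Psi(t',y_*)$ lies in $\mathcal L_t$. Its distance from $x$ is at most $\Lambda(2\tau_\ell+r)\le3\Lambda r\le\varepsilon$. ∎

For cells of depth $L$ we need the implication

$$|f(x)-t|\le\tau\quad\Longrightarrow\quad\operatorname{dist}(x,\mathcal L_t)\le\varepsilon. \tag{3.3}$$

**Lemma 3.7.** Let $f\in\mathcal F$.

(a) If $\alpha\ge n$, then (3.3) holds with $\tau=\kappa\varepsilon$ for all $x$ and all $t\notin V_{m-1}(f,\kappa)$, for any $\kappa>0$.

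(b) Under the hypothesis of Lemma 3.5, let $0<\tau\le r$. There is a Borel set $E_2$ with $\mu(E_2)\lesssim\tau\varepsilon^{-n}$ such that (3.3) holds for all $x$ and all $t\notin E_1\cup E_2$.

*Proof.* (a) If (3.3) failed, Lemma 3.1 with $b=\kappa\varepsilon$ and radius $\varepsilon$ would give $t\in V_{m-1}(f,\kappa)$.

(b) In each chart, divide $K''$ into $O(r^{-n})$ closed cubes $Q$ of diameter at most $r$. Let $g_Q^-(u)$ and $g_Q^+(u)$ be the minimum and maximum of $g(u,\cdot)$ on $Q$. Define $E_2$ as the union, over all charts, cubes and signs, of the sets

$$\{t:\ t'\in K',\ |t_m-g_Q^\pm(t')|\le(1+\Lambda)\tau\}.$$

By Fubini's theorem, $\mu(E_2)\lesssim\tau r^{-n}$.

Let $t\notin E_1\cup E_2$ and $|f(x)-t|\le\tau$. In a chart at $x$, write $\Phi(x)=(u,y)$ with $y\in Q$. Then $|g(t',y)-t_m|\le(1+\Lambda)\tau$. So $t_m$ is within $(1+\Lambda)\tau$ of the interval $[g_Q^-(t'),g_Q^+(t')]$, but not within this distance of either endpoint. It therefore lies in the interval, and $g(t',y_*)=t_m$ for some $y_*\in Q$. Finally, $|\Psi(t',y_*)-x|\le\Lambda(\tau+r)\le\varepsilon$. ∎

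### 3.3 Lower Bounds

The source of the exponent $\gamma_{\rm s}$ is easiest to see for $m=1$. Below Sard's threshold, a function can have about $\varepsilon^{-n}$ plateaus of width $\varepsilon$, with heights about $\varepsilon^n$ apart. Every level in its range is then very close to the height of some plateau. That plateau must be searched for a bump of height $\varepsilon^n$ and width $\varepsilon^{n/\alpha}$. There are $(\varepsilon/\varepsilon^{n/\alpha})^n$ places to look, and each look costs $\varepsilon^{-n/\beta}$.

Everything in this subsection holds in each of the three models. All our inputs consist of a fixed base map plus bumps supported in disjoint open cubes, called *sites*. Each bump has a prescribed bound $a$ on its supremum norm, called its *amplitude*. Put

$$M_*(a)=\big(\sigma/(5a)\big)^{1/\beta}.$$

In models (B) and (I), we use the deterministic oracle which omits every bump with $M<M_*(a)$ and is otherwise exact. Its error is at most $\sigma M^{-\beta}$. In model (G), the oracle is prescribed.

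**Lemma 3.8.** Let $f^0$ be such an input. Let $b_1,\dots,b_J$ be bumps of amplitude $a$ in further disjoint sites $S_1,\dots,S_J$, and suppose that

$$d_H\big(\mathcal L_t(f^0),\mathcal L_t(f^0+b_j)\big)>2\varepsilon\qquad\text{for all }j.$$

Suppose that an algorithm satisfies (2.1) for $f^0$ and for at least half of the maps $f^0+b_j$. Then, on input $f^0$, its expected work inside $\bigcup_jS_j$ is at least $JM_*(a)/3$.

*Proof.* Write $M_*=M_*(a)$. Fix $j$ such that (2.1) holds for $f^0+b_j$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the run on the two inputs, and let $W_j$ be the work spent in $S_j$. Let $G$ be the event $d_H(\hat{\mathcal L},\mathcal L_t(f^0))\le\varepsilon$. Then $\mathbb P_0[G]\ge9/10$ and $\mathbb P_j[G]\le1/10$.

Stop the run just before any evaluation that would make $W_j\ge M_*$. In models (B) and (I), or if $\beta=\infty$, the stopped run has the same law on both inputs. In model (G) with finite $\beta$, its costs in $S_j$ satisfy $\sum M^{2\beta}\le M_*^{2\beta}$, because $2\beta\ge1$. By the chain rule, the relative entropy of the two stopped laws is at most

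$$a^2M_*^{2\beta}/(2\sigma^2)=1/50 .$$

By Pinsker's inequality, their total variation distance is at most $1/10$.

In every model, then, $\mathbb P_0[G,\,W_j<M_*]\le2/10$. Hence $\mathbb P_0[W_j\ge M_*]\ge7/10$. Summing the expectations of $W_j$ over at least $J/2$ indices gives the claim. ∎

The input must be hard at many levels at once. To arrange this, we use one independent group of sites for each small set of levels.

A *test family* consists of a base map $f_0$ and finitely many *blocks* $i$. Each block has a Borel set of levels $T_i$ and $J$ bumps $b_{ij}$ of amplitude $a$, in sites $S_{ij}$ of a common dyadic side $h$. All sites are disjoint, and so are the sets $T_i$. For $\omega=(\omega_i)$ with $\omega_i\in\{0,\dots,J\}$, put

$$f_\omega=f_0+\sum_ib_{i\omega_i},\qquad b_{i0}=0 .$$

We require that $f_\omega\in\mathcal F$ for all $\omega$. We also require that

$$d_H\big(\mathcal L_t(f_\omega),\mathcal L_t(f_\omega+b_{ij})\big)>2\varepsilon\qquad\text{whenever }t\in T_i,\ \omega_i=0,\ j\ge1. \tag{3.4}$$

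**Proposition 3.9.** If a test family has $T=\bigcup_iT_i$ of measure at least $8\eta>0$, then

$$W(\varepsilon,\eta)\ge JM_*(a)/3,\qquad W^{\rm na}(\varepsilon,\eta)\ge h^{-d}M_*(a)/6.$$

*Proof.* Take an algorithm as in Definition 2.3, with work $W$. Draw the $\omega_i$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,J\}$. Put

$$X=\{t\in T:\mathbb P_\omega[t\in E(f_\omega)]<1/4\}.$$

By Markov's inequality, $\mu(T\setminus X)\le4\eta\le\mu(T)/2$.

Let $t\in X\cap T_i$. We can fix the coordinates other than $\omega_i$ so that the conditional probability of $t\in E(f_\omega)$ is below $1/4$. Then $t$ is not exceptional for $\omega_i=0$, and it is exceptional for fewer than half of the other values of $\omega_i$. By Lemma 3.8, the expected work in $\bigcup_jS_{ij}$ is at least $JM_*(a)/3$, on an input with total expected work at most $W$. This proves the first bound.

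For the second bound, translate the family by each of the $h^{-d}$ vectors $z\in(h\mathbb Z/\mathbb Z)^d$, and define $X_z$ accordingly. Some level $t$, say in $T_i$, belongs to at least half of the sets $X_z$. At this level, a non-adaptive design has the same law for every input. For each $j$, the translates $S_{ij}+z$ are disjoint. Summing the expected work over $j$ and $z$ therefore gives $\frac12h^{-d}JM_*(a)/3\le JW$. ∎

The base maps come from the tree construction behind the examples of Whitney [11] and Kaufman [7]. We use summable relative gaps, so that the plateaus lose only a constant factor in size.

**Lemma 3.10.** Let $q\in\{1,2\}$ and let $\nu>q\alpha$ be an integer. Let $\mathcal I_\ell$ be the tessellation of $[-\frac12,\frac12]^q$ into cubes $I$ of side $2^{-\nu\ell}$, with centres $v_I$. For each $\ell\ge0$ there are a smooth map $w_\ell:\mathbb T^\nu\to[-\frac12,\frac12]^q$ and disjoint congruent cubes $Q_I\subset[\frac14,\frac34]^\nu$, $I\in\mathcal I_\ell$, such that:

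1. $Q_I$ has side $\asymp2^{-q\ell}$, and $w_\ell=v_I$ on $Q_I$;
2. the image of $w_\ell$ lies in a finite union of segments;
3. the maps $w_\ell$ converge in $\|\cdot\|_\alpha$ to a map $w_\infty$;
4. $Q_I$ contains a cube $Q_I'$ of side $\asymp(\ell+2)^{-2}2^{-q\ell}$ on which $w_\infty=v_I$, and the cubes $Q_I'$ of all generations have disjoint interiors.

*Proof.* Start with the cube $[\frac14,\frac34]^\nu$ and $w_0=0$. Given generation $\ell$, put $\zeta_\ell=(\ell+2)^{-2}$. Each $I\in\mathcal I_\ell$ has $2^{q\nu}$ children $I'\in\mathcal I_{\ell+1}$. Cut $Q_I$ into $2^{q\nu}$ equal cubes $R$, and match these with the children in any order.

If $R$ is matched with $I'$, set $Q_{I'}=R^{(1-2\zeta_\ell)}$. Choose a smooth cutoff $0\le\chi_{I'}\le1$ which equals one on $Q_{I'}$ and is supported in $R^{(1-\zeta_\ell)}$. Define

$$w_{\ell+1}=w_\ell+\sum_{I\in\mathcal I_\ell}\ \sum_{I'\subset I}(v_{I'}-v_I)\chi_{I'} .$$

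Property 1 follows from $\prod_\ell(1-2\zeta_\ell)>0$. On $R$, the new map takes values in the segment $[v_I,v_{I'}]$, which gives property 2. The cutoffs have disjoint supports and vary on the scale $\zeta_\ell2^{-q\ell}$. With the standard choice of cutoffs, therefore,

$$\|w_{\ell+1}-w_\ell\|_\alpha\lesssim2^{-\nu\ell}(2^{q\ell}/\zeta_\ell)^\alpha .$$

This is summable because $\nu>q\alpha$, which gives property 3. For property 4, let $Q_I'$ be a corner cube of one of the cubes $R\subset Q_I$, with $\zeta_\ell/2$ times its side. All cutoffs of later generations vanish on it. ∎

We fix some notation for the test families.

- The smooth function $\vartheta:\mathbb T\to\mathbb R$ satisfies $\vartheta(s)=s$ on $[\frac14,\frac34]$. It acts on vectors coordinate-wise.
- In each dimension, $0\le\phi\le1$ is smooth, is supported in the open unit cube centred at $0$, and equals one on the concentric cube of side $\frac12$. In dimension zero, $\phi=1$.
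- The constant $c=c(d,m,\alpha)>0$ is small enough that all base maps below have norm at most $\frac12$. We put $\eta_0=\frac18(c/8)^m$.

By scaling, a sum of disjointly supported copies of a fixed smooth bump, with amplitudes $a$ and sides $h\le1$, has norm $O(\sup ah^{-\alpha})$.

**Proposition 3.11.** For $\alpha\ge1$, $0<\eta\le\eta_0$ and small $\varepsilon$,

$$W(\varepsilon,\eta)\gtrsim\varepsilon^{-\gamma_{\rm r}},\qquad W^{\rm na}(\varepsilon,\eta)\gtrsim\varepsilon^{-1/\beta-d/\alpha}.$$

*Proof.* Write $x=(u,y)\in\mathbb T^m\times\mathbb T^{n-1}$ and take $f_0=c\vartheta(u)$. Divide $[\frac14,\frac34]^d$ into sites $R\times R'$ of side $h$. A block consists of the $J=(2h)^{1-n}$ sites with the same $R$. Its set of levels is $T_R=cR^{(1/4)}$, so that $\mu(T)=(c/8)^m$.

On a site with centre $\bar x$, use the bump

$$cc'h^\alpha\phi\big((x-\bar x)/h\big)\,\mathbf e_m,$$

where $\mathbf e_m$ is the last coordinate vector. Choose the constant $c'\le1/8$ so small that all $f_\omega$ lie in $\mathcal F$.

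Let $t\in T_R$ and $\omega_R=0$, and let $S=R\times R'$. Consider the point $x_*$ with $u=t/c-c'h^\alpha\mathbf e_m$ and with $y$ the centre of $R'$. It lies in the closure of $S^{(1/2)}$, where the cutoff equals one. So $x_*$ belongs to the level set once the bump on $S$ is added.

Without that bump, all points of the level set in $S$ have $u=t/c$, while points outside $S$ are at least $h/4$ from $x_*$. The two level sets are thus at distance at least $c'h^\alpha$. Let $h$ be the least power of two with $c'h^\alpha>2\varepsilon$. Then (3.4) holds, $h\asymp\varepsilon^{1/\alpha}$ and $a\asymp\varepsilon$. Apply Proposition 3.9. ∎

**Proposition 3.12.** Let $0<\eta\le\eta_0$.

(a) If $1\le\alpha<n$, then for small $\varepsilon$,

$$W(\varepsilon,\eta)\gtrsim\varepsilon^{-\gamma_{\rm s}},\qquad W^{\rm na}(\varepsilon,\eta)\gtrsim\varepsilon^{-n(1/\beta+d/\alpha)}.$$

(b) If $m\ge2$ and $1\le\alpha<(n+1)/2$, then $W(\varepsilon,\eta)=\infty$.

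*Proof.* Take $q=1$ in (a) and $q=2$ in (b). Put $\nu=n-1+q$, so that $\nu>q\alpha$. Write $x=(u,y)\in\mathbb T^{m-q}\times\mathbb T^\nu$. For a large generation $\ell$, set

$$f_0(u,y)=c\big(\vartheta(u),w_\ell(y)\big),\qquad a=c2^{-\nu\ell}.$$

Let $h$ be the least power of two with $h^\alpha\ge C_2a$, where $C_2$ is a large constant. Then $h\asymp2^{-\nu\ell/\alpha}=o(2^{-q\ell})$.

*Blocks and bumps.* A block is a pair $i=(R,I)$, where $I\in\mathcal I_\ell$ and $R$ is a cube in the tessellation of $[\frac14,\frac34]^{m-q}$ with side $h$. The factor $R$ is absent if $m=q$. The sites of the block are the interiors of the cubes $R\times R'$, where $R'$ ranges over

$$J\asymp(2^{-q\ell}/h)^\nu$$

disjoint cubes of side $h$ in $Q_I^{(1/2)}$.

The map $\psi(z)=\frac12\phi(z)(\sin2\pi z_1,\dots,\sin2\pi z_q)$ sends $\mathbb R^\nu$ onto $[-\frac12,\frac12]^q$. On a site with centre $(\bar u,\bar y)$, add

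$$a\,\phi\big((u-\bar u)/h\big)\,\psi\big((y-\bar y)/h\big)$$

to the last $q$ components. For large $C_2$, all $f_\omega$ lie in $\mathcal F$. On every site of the block $(R,I)$, the map $f_\omega$ takes values in $c(R\times I)$. If the bump is present, its values on that site include all of $c(R^{(1/2)}\times I)$.

*Levels.* Let $\Sigma$ be the set of centres $v_I$ if $q=1$, and the image of $w_\ell$ if $q=2$. In both cases $\Sigma$ is null. Put

$$T_{(R,I)}=c\big(R^{(1/2)}\times(\operatorname{int}I\setminus\Sigma)\big).$$

These sets are disjoint, and their total measure is $c^m4^{q-m}\ge8\eta_0$.

*Separation.* Let $i=(R,I)$, $t\in T_i$ and $\omega_i=0$. Adding any bump of block $i$ creates a point of the level set with $y\in Q_I^{(1/2)}$. Without this bump, the level set misses the sites of all other blocks, by their ranges of values. It is therefore contained in $\mathcal L_t(f_0)$.

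If $q=1$, then $\mathcal L_t(f_0)$ has no point with $y\in Q_I$, because $w_\ell=v_I$ there. The two level sets are thus at distance at least a quarter of the side of $Q_I$. Take the largest $\ell$ for which this side exceeds $8\varepsilon$. Then (3.4) holds, and

$$a\asymp\varepsilon^n,\qquad h\asymp\varepsilon^{n/\alpha},\qquad J\asymp\varepsilon^{n-n^2/\alpha}.$$

Proposition 3.9 gives (a).

If $q=2$, then $\mathcal L_t(f_0)$ is empty, so (3.4) holds for every large $\ell$. As $\ell\to\infty$, we have $J\to\infty$ and eventually $M_*(a)\ge1$. Proposition 3.9 gives (b). ∎

Part (b) does not depend on the convention for empty sets. Add the periodic extension of $c\psi(4y)$ to the last two components of $f_0$, decreasing $c$ if necessary. Every tested level set then contains a non-empty part in $\{|y|_\infty<1/8\}$. This part is at distance at least $1/8$ from all sites, so the proof still applies for $\varepsilon<1/16$.

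The maps in both propositions are $C^\infty$. Almost all their level sets are therefore smooth manifolds or empty, and this qualitative regularity does not reduce the cost.

### 3.4 Cost-Complexity

**Theorem 3.13.** Let $1\le m<d$, $\alpha\ge1$ and $\beta\in(0,\infty]$, and fix $0<\eta\le\eta_0(d,m,\alpha)$. In model (B), the following hold as $\varepsilon\to0$.

(a) If $\alpha\ge n$, then

$$W(\varepsilon,\eta)\asymp\varepsilon^{-\gamma_{\rm r}},\qquad W^{\rm na}(\varepsilon,\eta)\asymp\varepsilon^{-(1/\beta+d/\alpha)}.$$

(b) If $\alpha<n$, and either $m=1$ or $\alpha\ge(n+1)/2$, then

$$W(\varepsilon,\eta)\asymp\varepsilon^{-\max\{\gamma_{\rm r},\gamma_{\rm s}\}},\qquad W^{\rm na}(\varepsilon,\eta)\asymp\varepsilon^{-n(1/\beta+d/\alpha)}.$$

(c) If $m\ge2$ and $\alpha<(n+1)/2$, then $W(\varepsilon,\eta)=\infty$.

The deterministic Algorithm 1 attains the adaptive rates in (a) and (b). In models (I) and (G), the lower bounds are unchanged, and the upper bounds hold with an extra factor $|\log\varepsilon|$.

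*Proof.* The lower bounds are Propositions 3.11 and 3.12.

For the upper bounds, note that the hypothesis of Lemma 3.5 holds in both (a) and (b). Apply that lemma with $\eta/3$, and make the choices (3.2). In case (a), take $\tau=\kappa\varepsilon$, where $\kappa$ comes from Lemma 3.4 with $j=m-1$ and $\eta/3$. In case (b), take $\tau=c_1\varepsilon^n$, with $c_1\le1$ so small that $\tau\le r$ and $\mu(E_2)\le\eta/3$.

By (2.2) and Lemmas 3.6 and 3.7, we have $d_H(\hat{\mathcal L},\mathcal L_t)\le\varepsilon$ outside a set of levels of measure at most $2\eta/3$. By Lemma 3.3 and Markov's inequality, the work has the stated order outside a further set of measure at most $\eta/3$.

For the non-adaptive bounds, return $\bigcup_{\square\in U_L}Z_L^\square$. This is accurate by (2.2) and Lemma 3.7, and it costs $O(\tau^{-1/\beta-d/\alpha})$.

In models (I) and (G), each coordinate of an error exceeds $4\sigma M^{-\beta}$ in absolute value with probability at most $1/4$. Replace each evaluation by the coordinate-wise median of $C|\log\varepsilon|$ repetitions. The number of nodes of depth at most $L$ is polynomial in $1/\varepsilon$. By Hoeffding's inequality and a union bound, for large $C$ all medians satisfy (B), with $4\sqrt m\,\sigma$ in place of $\sigma$, with probability at least $9/10$. On this event the preceding bounds apply, with the work multiplied by the number of repetitions. Aborting any run that would exceed that work bounds the expectation as well. ∎

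For $\alpha<n$ we have

$$\gamma_{\rm s}-\gamma_{\rm r}=\frac{n-1}\beta+\frac{n^2-n+1}\alpha-n>(n-1)\Big(\frac1\beta-\frac1n\Big).$$

Thus $\gamma_{\rm s}$ is the optimal exponent throughout case (b) when $\beta\le n$. When $\beta<n$, the exponent drops by $(n-1)(1/\beta-1/n)$ as $\alpha$ reaches $n$.

## 4 Examples

### 4.1 Comparison with Fixed-depth Refinement

The table lists the exponents of $1/\varepsilon$ for $\alpha=2$ and $\beta=1/2$. These values correspond to multilinear interpolation and the Monte Carlo rate.

| $d$ | $m$ | $\gamma_{\rm r}$ | Optimal adaptive | Optimal non-adaptive |
|---|---|---|---|---|
| 2 | 1 | 5/2 | 5/2 | 3 |
| 3 | 1 | 3 | 15/2 | 21/2 |
| 3 | 2 | 5/2 | 5/2 | 7/2 |
| 4 | 2 | 3 | 15/2 | 12 |
| 5 | 2 | 7/2 | no finite cost | no finite cost |

Early stopping on the level set is needed for these rates. Let $m=1$, and say that a scheme has *fixed depth* if it behaves as follows.

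- It starts from a uniform grid of depth at least two and has a final depth $L=L(\varepsilon)$.
- In each cell that it visits, it evaluates at a fixed number of prescribed nodes, at cost $\asymp h_\ell^{-\alpha/\beta}$ each.
- Its local approximation reproduces affine functions.
- It refines every visited cell of depth less than $L$ in which this approximation takes the value $t$.

For small $\varepsilon$, the algorithm of [5] on dyadic cubes, with Lagrange interpolation of degree at least one, is of this type whatever its positive refinement thresholds.

**Corollary 4.1.** Let $m=1$, $1<\alpha<d$ and $0<\eta\le\eta_0$, in model (B). A fixed-depth scheme that meets the requirement of Definition 2.3 needs work $\gtrsim\varepsilon^{-d\gamma_{\rm r}}$, and $d\gamma_{\rm r}>\max\{\gamma_{\rm r},\gamma_{\rm s}\}$.

*Proof.* Evaluating in advance in all cells of depth at most $L$ simulates the scheme non-adaptively, with work $O(h_L^{-d-\alpha/\beta})$. Theorem 3.13(b) therefore forces $h_L^\alpha\lesssim\varepsilon^d$.

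Now take $f=c\vartheta(x_1)$ with an exact oracle. The levels $t\in c[\frac14,\frac34]$ have measure greater than $\eta$. At each of them, the scheme refines to depth $L$ along $\{x_1=t/c\}\cap[\frac14,\frac34]^d$. Its work is then $\gtrsim h_L^{1-d-\alpha/\beta}\gtrsim\varepsilon^{-d\gamma_{\rm r}}$. Finally, $d\gamma_{\rm r}>\gamma_{\rm r}$ and $d\gamma_{\rm r}-\gamma_{\rm s}=d(1-1/\alpha)>0$. ∎

In the second row of the table, fixed-depth refinement thus has exponent at least $9$, against $15/2$ for Algorithm 1.

### 4.2 A Single Function that is Hard at Almost Every Level

The hard inputs of Section 3.3 depend on $\varepsilon$. For scalar functions, the exponent $\gamma_{\rm s}$ persists when both the function and the level are fixed first.

**Theorem 4.2.** Let $m=1$ and $1\le\alpha<d$, in model (B), and let $\varepsilon$ range over the numbers $2^{-j}$.

(a) There are algorithms $\mathcal A_\varepsilon$ and a constant $C$ with the following property. For every $f\in\mathcal F$ and almost every $t$, the algorithm $\mathcal A_\varepsilon$ solves $(f,t)$ with work $\varepsilon^{-\max\{\gamma_{\rm r},\gamma_{\rm s}\}}|\log\varepsilon|^C$ for all sufficiently small $\varepsilon$.

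(b) For any algorithms $\mathcal A_\varepsilon$ and any $\gamma<\gamma_{\rm s}$, there is $f\in\mathcal F$ with range $[-c/2,c/2]$ and the following property. For almost every $t$ in this range, there are infinitely many $\varepsilon$ for which $\mathcal A_\varepsilon$ does not solve $(f,t)$ with work $\varepsilon^{-\gamma}$.

The two exponents agree whenever $\beta\le d$.

*Proof.* (a) Here $E_1=\emptyset$. For $\varepsilon=2^{-j}$, run Algorithm 1 with the choices (3.2) and $\tau=j^{-2}r^d$. Then $\mu(E_2)\lesssim j^{-2}$. The set on which $\mathcal W_f$ exceeds $j^2$ times its integral has measure at most $j^{-2}$. The claim follows from Lemmas 3.3, 3.6 and 3.7 and the Borel–Cantelli lemma.

(b) Use Lemma 3.10 with $q=1$ and $\nu=d$, and take the base map $cw_\infty$. For every sufficiently large $\ell$, make each $I\in\mathcal I_\ell$ a block. Use the bumps of Proposition 3.12, of amplitude $a_\ell=c2^{-d\ell}$, but place the sites in $(Q_I')^{(1/2)}$. Each block of generation $\ell$ then has

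$$J_\ell\asymp\big(\ell^{-2}2^{-\ell}2^{d\ell/\alpha}\big)^d$$

sites. The sites of all generations are disjoint, and $\mathcal F$ is closed under uniform limits. Hence every $f_\omega$ lies in $\mathcal F$. Its range is contained in $[-c/2,c/2]$ and includes every $cv_I$, so it equals this interval. Draw the coordinates of $\omega$ independently, as in Proposition 3.9.

Let $\varepsilon_\ell$ be the largest power of two below one eighth of the side of $Q_I'$, for $I\in\mathcal I_\ell$. For large $\ell$,

$$J_\ell M_*(a_\ell)/3\ge\varepsilon_\ell^{-\gamma_{\rm s}}\ell^{-C}>\varepsilon_\ell^{-\gamma}.$$

Fix $t$ in the range such that $t/c$ is not a dyadic rational. Let $B_\ell$ be the set of $\omega$ for which $\mathcal A_{\varepsilon_\ell}$, run on $(f_\omega,t)$ with the oracle of Section 3.3, violates (2.1) or has expected work above $\varepsilon_\ell^{-\gamma}$.

Let $I\in\mathcal I_\ell$ contain $t/c$. If $\omega_I=0$, the level set misses $Q_I'$. Otherwise it meets $(Q_I')^{(1/2)}$. Lemma 3.8 therefore shows that, for large $\ell$, the event $B_\ell$ has conditional probability at least $1/4$ given all coordinates other than $\omega_I$.

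Let $\mathcal G_\ell$ be the $\sigma$-algebra generated by the coordinates of generations less than $\ell$. For each $\ell'$ and all large $\ell$,

$$\mathbb P\Big[\bigcup_{j\ge\ell'}B_j\ \Big|\ \mathcal G_\ell\Big]\ge\mathbb P[B_\ell\mid\mathcal G_\ell]\ge\frac14 .$$

By Lévy's zero–one law, the left side converges almost surely to the indicator of the union. The union thus has probability one. So almost surely infinitely many $B_\ell$ occur. These events are jointly measurable in $(\omega,t)$, and Fubini's theorem gives one $\omega$ for which this happens at almost every $t$. ∎

## 5 Conclusion

For periodic Hölder maps and bounded errors, the rate of [5] extends to the Hausdorff distance at typical levels, with $d-m$ in place of $d-1$, when $\alpha\ge d-m+1$. Below that threshold, the cost of searching flat regions must be added. In codimension at least two, the problem has finite cost exactly when $\alpha\ge(d-m+2)/2$. A margin condition with a large constant removes neither obstruction.

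As in [5], we count only evaluation costs. The constants depend on $\eta$ and, where Lemma 3.4 is used, are not explicit. Our lower bounds also apply to the dependent $L^p$ errors allowed in [5], since these include model (B). We have not proved matching upper bounds for dependent errors with $p<\infty$, nor determined when the logarithm is necessary for independent errors.
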